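# A Short Proof of Consistency for Nonparametric Image Registration at Lipschitz Points of the Moved Image

Claude

*Autonomous unpublished manuscript*

## Abstract

Qiu and Xing (2013) estimate the transformation between two noisy images by matching patches of radius $h_n$. Their main theorem states that the error at a given non-degenerate pixel is $O(h_n)$ almost surely. We give a one-paragraph deterministic proof of a stronger conclusion: for all large $n$, the error is at most $h_n$ for every realization of the noise. The proof uses a subset of their hypotheses and a Lipschitz bound for the moved image at the true match. That bound is automatic when the transformation has a nonsingular Jacobian. It is missing from the printed theorem, and we show by a counterexample that the theorem is false without it. The proof also reveals that these hypotheses force the true displacement at the pixel to be zero. We therefore add a version that allows nonzero displacements, for smooth images under gradient matching, identifiability, moment and bandwidth conditions.

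**Key Words:** Aperture problem; Identifiability; Image registration; Local smoothing; Patch matching; Strong consistency.

## 1 Introduction

Suppose that a coastline is photographed twice from a satellite, and that we wish to find in the second photograph a point marked in the first. We might cut out a small patch around the point and slide it over the second photograph until it fits best. Image registration (IR) is the task of finding such correspondences. The statistical question is whether the best fit approaches the correct position as the resolution increases.

Some IR methods match extracted features, and others compare intensities directly (cf. Zitova and Flusser 2003). For the second group, it has long been known that intensity alone does not determine motion along a level curve (Horn and Schunck 1981). One remedy for this aperture problem is to match gradients as well (Uras et al. 1988). On the statistical side, Arias-Castro and Zheng (2020) analyze the matching of a known template as an M-estimation problem. Xing and Qiu (2011) treat nonparametric transformations by local smoothing, and Rohlfing and Avants (2012) question the accuracy of that method on experimental grounds.

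The closest work is Qiu and Xing (2013), abbreviated QX below. Its main result, Theorem 3, is an almost sure $O(h_n)$ error bound for a patch matching estimator. The hypotheses include sixth moments, kernel conditions, all the conditions of an earlier theorem on detecting degenerate pixels, and a separation condition on the moved image. We know of no proof other than the one in the online supplement of QX, which we have not been able to consult.

The purpose of this paper is to show that the bound needs no probability. The separation condition requires patches at distance about $h_n$ from each other to differ by much more than $h_n$. This is impossible at a Lipschitz point of the moved image, so the search region can contain no wrong candidate. The Lipschitz condition is our only addition to the hypotheses of QX, and some addition is unavoidable, because their statement is false as printed. Since the argument also shows how restrictive the separation condition is, we prove the same rate for smooth images under a different condition that allows actual motion.

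Section 2 recalls the model and the estimator. Section 3 contains the theorem and its complete proof. Section 4 states the counterexample and the result for nonzero displacements, and Section 5 concludes. The two results of Section 4 are proved in the supplementary materials at the end, on which Section 3 does not depend.

## 2 The IR Problem and the Estimator

The reference image $R$ and the moved image $M$ are functions on the unit square, related by $M\circ\mathbf T=R$. At the pixels $z=(i/n,j/n)$ we observe

$$Z_R(z)=R(z)+\varepsilon_R(z),\qquad Z_M(z)=M(z)+\varepsilon_M(z),$$

where the errors in each image are i.i.d. with mean 0. As in QX, the images are extended beyond the square by reflection.

Fix an interior point $p$, let $n$ run through the resolutions at which $p$ is a pixel, and put $t=\mathbf T(p)$. We write $|\cdot|$ for the Euclidean norm and $O(z;r)$ for the closed disc with center $z$ and radius $r$. The parameters $h_n$, $h_n^*$ and $\rho_n$ of QX are shortened to $h$, $b$ and $\rho$. The kernels $K$ and $K^*$ are densities on the unit disc, and sums over $s$ run over the lattice $n^{-1}\mathbb Z^2$.

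### 2.1 Detection of non-degenerate pixels

At a pixel $z$ of either image, fit a plane to the observations at the pixels $z+s$ by least squares with weights $K^*(s/b)$. Let $\widehat G$ be its slope and $\widehat e$ the unit vector in that direction. For a unit vector $e$, let $m(e)$ be the weighted mean, with the same weights, of the observations with $s$ in the half-band

$$H(e)=\{s:\ |s|\le b,\ e\cdot s>0,\ |e^\perp\cdot s|\le\rho b\}.$$

The pixel $z$ is *declared non-degenerate* if $|m(\widehat e)-m(-\widehat e)|$ exceeds a threshold $u_n$.

### 2.2 Estimation of the transformation

Let the weights $w_s$ be proportional to $K(s/h)$ and sum to 1, and put

$$W(z)=\sum_s w_s\,[Z_R(p+s)-Z_M(z+s)]^2 .$$

If $p$ is declared non-degenerate in $R$, then $\widehat{\mathbf T}(p)$ minimizes $W$ over the pixels of the search disc $O(p;r_n)$ that are declared non-degenerate in $M$. Otherwise, the displacement $\widehat{\mathbf T}(p)-p$ is either zero or copied from the nearest pixel declared non-degenerate in $R$. QX do not specify a value when a set to be searched is empty, and we then take the displacement to be zero. In every case,

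$$\widehat{\mathbf T}(p)\text{ is a pixel of }O(p;r_n).\tag{1}$$

## 3 Consistency of the Estimator

Theorem 3 of QX asserts that $|\widehat{\mathbf T}(p)-t|=O(h)$ almost surely. Its hypotheses include the following two.

- **(A1)** $r_n>|t-p|$, $h\to0$ and $nh\to\infty$.
- **(A2)** There are $q_n,\tau_n>0$ with $h^4/(q_n\tau_n^2)\to0$ such that, for every pixel $z\in O(p;r_n)\setminus O(t;h)$, the inequality $|M(z+s)-M(t+s)|\ge\tau_n$ holds for all $s$ in some subregion of $O(0;h)$ of area $q_n$.

QX require (A2) at every point $z$ of that set, whereas we need it only at pixels. We also use the following condition.

- **(L)** For some $L>0$, we have $|M(t+s)-M(t)|\le L|s|$ whenever $|s|$ is small enough.

Condition (L) holds if $M$ is differentiable at $t$. In particular, it holds if the smoothness that QX impose on $R$ at $p$ is understood to apply to $M$ at $t$. It also follows from their hypotheses when $\mathbf T$ has a nonsingular Jacobian at $p$, because then $M=R\circ\mathbf T^{-1}$ near $t$.

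**Theorem 1** *Assume (A1), (A2) and (L). There is a non-random $n_0$ such that, for $n\ge n_0$, every pixel of $O(p;r_n)$ lies in $O(t;h)$. Consequently, for every realization of the noise,*

$$|\widehat{\mathbf T}(p)-\mathbf T(p)|\le h_n\qquad\text{for all }n\ge n_0 .$$

*Proof.* Take $n$ so large that $2/n\le h$ and (L) applies for $|s|\le3h$. Rounding each coordinate of $t$ toward that of $p$ gives a pixel of the search disc that lies in $O(t;h)$. Suppose that another pixel of the search disc lies outside $O(t;h)$. Join the two through $p$ by horizontal and vertical steps of length $1/n$ inside the search disc. The first pixel $z$ of this path outside $O(t;h)$ satisfies $h<|z-t|\le2h$. By (A2) and (L), for some $s$ with $|s|\le h$,

$$\tau_n\le|M(z+s)-M(t)|+|M(t+s)-M(t)|\le3Lh+Lh=4Lh .$$

Since $q_n\le\pi h^2$, this gives $h^4/(q_n\tau_n^2)\ge1/(16\pi L^2)$, which by (A2) happens for only finitely many $n$. This proves the first assertion, and the second follows from (1). ∎

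Theorem 1 contains the conclusion of QX, with constant 1 and no exceptional null set. It uses neither their detection theorem, nor their moment and kernel conditions, nor their condition $h\log n/(nq_n\tau_n^2)\to0$.

It also shows the scope of their hypotheses. The point $p$ is itself a pixel of the search disc, so $|p-t|\le h\to0$. Thus (A1), (A2) and (L) force $\mathbf T(p)=p$ and, eventually, $r_n<h+1/n$. Conversely, if $\mathbf T(p)=p$ and $0<r_n\le h$, then (A2) has no pixel to test. At a Lipschitz point, therefore, the theorem of QX holds because its hypotheses already confine the search to the target disc.

## 4 Further Statistical Properties of the Estimator

Two questions remain: whether (L) can be omitted, and whether the rate $O(h)$ can hold when there is motion to estimate. We answer both in the following setting.

- **(B1)** The errors of the two images are independent. Their distributions do not depend on $n$ and have finite sixth moments.
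- **(B2)** The kernels are continuous on the closed unit disc, $K$ is circularly symmetric, and $K^*(0)>0$.
- **(B3)** $b\to0$, $\rho\to0$, $\log^2n/(nb^3\rho^{3/2})=O(1)$ and $u_n=o(b)$.
- **(B4)** The images are bounded, $r_n=r>|t-p|$ is fixed, $O(p;r)$ lies in the interior of the square, $h\to0$, and $\log n/(nh^6)=O(1)$.

Condition (B3) follows from the hypotheses of QX, and their truncated Gaussian kernels satisfy (B2).

**Proposition 1** *There is an example satisfying all the printed hypotheses of Theorem 3 of QX, with $M$ continuous and $\mathbf T$ a polynomial homeomorphism of the plane, in which $|\widehat{\mathbf T}(p)-\mathbf T(p)|/h_n\to\infty$ almost surely.*

So (L) cannot simply be dropped, even if all the unused hypotheses of QX are restored. The next result replaces (A2) by a condition on intensity and gradient together, in the spirit of Uras et al. (1988).

**Proposition 2** *Assume (B1)–(B4). Let $R$ be $C^2$ near $p$, let $M$ be $C^2$ in a neighborhood of $O(p;r)$, and suppose that $\nabla M(t)=\nabla R(p)\ne0$. Suppose also that, for some $c>0$,*

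$$|M(z)-M(t)|+|\nabla M(z)-\nabla M(t)|\ge c\,|z-t|\qquad\text{for all }z\in O(p;r).\tag{2}$$

*Then $|\widehat{\mathbf T}(p)-\mathbf T(p)|=O(h_n)$ almost surely.*

The two gradients agree whenever the Jacobian matrix of $\mathbf T$ at $p$ is the identity, that is, when the motion is a translation to first order. For example, put the origin at $p$, take $R(x,y)=x+y^2$, and let $\mathbf T$ be any translation of length less than $r$. Writing $z-t=(x,y)$, where $|y|\le1$, the left side of (2) is $|x+y^2|+2|y|\ge|x|+|y|$. Hence (2) holds with $c=1$.

## 5 Concluding Remarks

When the moved image is Lipschitz at the true match, the consistency theorem of QX follows from the triangle inequality, and its hypotheses exclude motion at the given pixel. With no regularity of the moved image beyond continuity, the theorem can fail. Proposition 2 recovers the rate for nonzero displacements, at the cost of gradient matching, more smoothness and a larger bandwidth. We do not claim that its conditions are the weakest possible. We have also not reproved the separate detection result, Theorem 2 of QX, which is not needed here.

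## Supplementary Materials: Proofs of Propositions 1 and 2

The noise is handled by the classical truncation and exponential moment argument of Bernstein type. The comparison (4) below is the usual one for M-estimators.

**Lemma 1** *Let $C>0$. For each $n$, consider at most $Cn^2$ sums, each of at most $n^2$ independent variables with absolute values at most $Cn$ and variances at most $C$. Almost surely, these sums differ from their expectations by $O(n\log n)$, uniformly.*

*Proof.* Let $S$ be one of the sums and put $\lambda=1/(2Cn)$. Since $e^x\le1+x+x^2$ for $|x|\le1$, we have $E\exp\{\pm\lambda(S-ES)\}\le\exp(\lambda^2Cn^2)=O(1)$. Markov's inequality gives $P(\lambda|S-ES|>4\log n)=O(n^{-4})$. A union bound and the Borel–Cantelli lemma finish the proof. ∎

Under (B1), $\sum_n n^2P(\varepsilon^2>n)<\infty$. Hence, almost surely, no error exceeds $\sqrt n$ in absolute value once $n$ is large. We may therefore replace each error $\varepsilon$ by $\varepsilon\mathbf 1\{|\varepsilon|\le\sqrt n\}$. The new errors have bounded fourth moments and means $O(n^{-5/2})$. By Lemma 1, any $O(n^2)$ linear combinations of the errors of one image, with uniformly bounded non-random coefficients, are uniformly $O(n\log n)$ almost surely.

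**Lemma 2** *Assume (B1)–(B3). Let $I$ be $R$ or $M$, and suppose that $I$ is differentiable with gradient $g\ne0$ at an interior point $a$ of the square. Let $z_n$ be a pixel nearest to $a$. Almost surely, $z_n$ is declared non-degenerate in $I$ for all large $n$.*

*Proof.* By (B3), $n\log n=o(n^2\rho b^3)$ and $n\rho b\to\infty$. Uniformly for $|s|\le b$,

$$I(z_n+s)=I(a)+g\cdot s+o(b).$$

The least squares fit reproduces affine functions. Its moment matrix for the regressors $(1,s/b)$, divided by $n^2b^2$, is a Riemann sum converging to the positive definite moment matrix of $K^*$. Thus

$$b(\widehat G-g)=o(b)+O\big(n\log n/(n^2b^2)\big)=o(b),$$

and so $\widehat e\to g/|g|$.

Choose $\theta\in(0,1/3)$ such that $K^*\ge K^*(0)/2$ on $O(0;3\theta)$. Each $H(e)$ lies in a $b\times2\rho b$ rectangle. Once $\rho\le\theta$, it contains the rectangle $\theta b\le e\cdot s\le2\theta b$, $|e^\perp\cdot s|\le\rho b$, on which the weights are at least $K^*(0)/2$. Because $n\rho b\to\infty$, the number of lattice points in either rectangle is asymptotic to $n^2$ times its area, uniformly in $e$. So the total weight of $H(e)$ is of exact order $n^2\rho b^2$, and the weighted mean of $e\cdot s$ over $H(e)$ is at least $c_1b$ for a constant $c_1>0$.

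As $e$ turns through a full circle, each lattice point enters or leaves $H(e)$ at no more than six positions. Hence only $O(n^2)$ different sets of lattice points occur. The weighted mean of the errors over $H(e)$ is therefore $O(n\log n/(n^2\rho b^2))=o(b)$ for all $e$ at once, including $e=\pm\widehat e$. Since $g\cdot s=|g|\,\widehat e\cdot s+o(b)$, we obtain

$$m(\widehat e)-m(-\widehat e)\ge2c_1|g|\,b-o(b)>u_n$$

for large $n$. ∎

Now assume (B1)–(B4), and define the noiseless discrepancy $\Delta\ge0$ by

$$\Delta(z)^2=\sum_sw_s\,[R(p+s)-M(z+s)]^2 .$$

For fixed $z$, the terms $K(s/h)[Z_R(p+s)-Z_M(z+s)]^2$ are independent. After truncation they are $O(n)$ and have bounded variances. Also $\sum_sK(s/h)\sim n^2h^2$. Lemma 1 therefore gives, almost surely and uniformly over the pixels of the search disc,

$$W(z)=\Delta(z)^2+\sigma_n^2+O\big(\log n/(nh^2)\big)=\Delta(z)^2+\sigma_n^2+O(h^4).\tag{3}$$

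Here $\sigma_n^2$ is the second moment of the difference of two truncated errors, one from each image, and it does not depend on $z$.

Suppose that $R$ is differentiable at $p$ and that $M$ is differentiable at a point $a$ with $|a-p|<r$, both with nonzero gradient. Let $z_n$ be a pixel nearest to $a$. By Lemma 2, $\widehat{\mathbf T}(p)$ eventually minimizes $W$ over a set containing $z_n$. By (3),

$$\Delta(\widehat{\mathbf T}(p))^2\le\Delta(z_n)^2+O(h^4)\qquad\text{a.s.}\tag{4}$$

**Proof of Proposition 1.** Put the origin at the center of the square, and take $p=0$ and $n$ even. With $\Phi(x,y)=(x+y^2,y)$, define

$$R(x,y)=x+y^2,\qquad \mathbf T=|\Phi|^2\Phi,\qquad M(x,y)=\frac{x}{(x^2+y^2)^{1/3}},\qquad M(0)=0 .$$

Then $\mathbf T$ is a polynomial homeomorphism, $M$ is continuous, $M\circ\mathbf T=R$ and $t=0$. The image $R$ is smooth, has no critical point, and is constant on no line segment. So $p$ belongs to none of the sets excluded by QX.

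Take independent standard normal errors, truncated Gaussian kernels, and

$$r_n=1/4,\qquad h=n^{-1/7},\qquad b=n^{-1/6},\qquad\rho=1/\log n,\qquad u_n=b^{3/2}.$$

These choices satisfy (A1) and (B1)–(B4). They also satisfy the conditions of Theorem 2 of QX, with $\epsilon_n=b^{1/3}$ and $v_n=u_n$ in the notation used there and with $\tau_n$ as below.

We next verify the separation condition. The function $M$ is odd, homogeneous of degree $1/3$, and smooth away from 0. Hence $|\nabla M(v)|\le C$ for $|v|\ge1/2$, for some constant $C$. Fix $\delta\in(0,1/2)$ with $C\delta\le\delta^{1/3}/4$, and let $A$ be the nonempty open set $\{v:|v|<\delta,\ M(v)>\delta^{1/3}/2\}$. If $|\zeta|\ge1$ and $|v|\le\delta$, then $|M(\zeta+v)-M(\zeta)|\le\delta^{1/3}/4$. Thus

$$|M(\zeta+v)-M(v)|\ge\delta^{1/3}/4$$

holds on $A$ when $M(\zeta)\le0$, and on $-A$ otherwise. Rescaling by $h$ gives the inequality in (A2) at every point $z$ with $|z|\ge h$, where

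$$q_n=\operatorname{area}(A)\,h^2,\qquad\tau_n=(\delta h)^{1/3}/4 .$$

Since $q_n\tau_n^2$ is a constant multiple of $h^{8/3}$, both $h^4/(q_n\tau_n^2)$ and $h\log n/(nq_n\tau_n^2)$ tend to 0. All the printed hypotheses are therefore satisfied.

At $a=(0,1/8)$ we have $M(a)=0=R(p)$ and $\nabla M(a)\ne0$. Hence $\Delta(z_n)=O(h)$, and (4) gives $\Delta(\widehat{\mathbf T}(p))=O(h)$ almost surely. On this event, suppose that $\widehat{\mathbf T}(p)/h$ has a finite limit $\zeta$ along a subsequence. Since $R(s)=O(h)$ for $|s|\le h$, the homogeneity and continuity of $M$ give, along that subsequence,

$$h^{-2/3}\Delta(\widehat{\mathbf T}(p))^2\longrightarrow\int K(v)\,M(\zeta+v)^2\,dv>0 .$$

This contradicts $\Delta(\widehat{\mathbf T}(p))=O(h)$. So $|\widehat{\mathbf T}(p)-t|/h\to\infty$ almost surely. ∎

**Proof of Proposition 2.** By the symmetries of $K$ and of the lattice, $\sum_sw_ss=0$ and $\sum_sw_sss^\top$ equals $\kappa_n^2$ times the identity matrix, where $\kappa_n/h$ has a positive limit. We have $R(p)=M(t)$ and $\nabla R(p)=\nabla M(t)$. Hence Taylor's formula gives, uniformly for $z\in O(p;r)$ and $|s|\le h$,

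$$M(z+s)-R(p+s)=[M(z)-M(t)]+[\nabla M(z)-\nabla M(t)]\cdot s+O(h^2).$$

By the triangle inequality for the weighted root mean square,

$$\Delta(z)=\Big\{[M(z)-M(t)]^2+\kappa_n^2\,|\nabla M(z)-\nabla M(t)|^2\Big\}^{1/2}+O(h^2).$$

At a pixel $z_n$ nearest to $t$, this is $O(1/n+h^2)=O(h^2)$. So (4), with $a=t$, yields $\Delta(\widehat{\mathbf T}(p))=O(h^2)$ almost surely. On the other hand, the same expansion and (2) give $\Delta(z)\ge c_2h|z-t|-O(h^2)$ uniformly in $z$, for a constant $c_2>0$. Taking $z=\widehat{\mathbf T}(p)$ proves that $|\widehat{\mathbf T}(p)-t|=O(h)$ almost surely. ∎

## References

Arias-Castro, E., and Zheng, L. (2020), "Template matching and change point detection by M-estimation," arXiv:2009.04072.

Horn, B.K.P., and Schunck, B.G. (1981), "Determining optical flow," *Artificial Intelligence*, **17**, 185–203.

Qiu, P., and Xing, C. (2013), "On nonparametric image registration," *Technometrics*, **55**, 174–188.

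Rohlfing, T., and Avants, B. (2012), "'Nonparametric Local Smoothing' is not image registration," *BMC Research Notes*, **5**, 610.

Uras, S., Girosi, F., Verri, A., and Torre, V. (1988), "A computational approach to motion perception," *Biological Cybernetics*, **60**, 79–87.

Xing, C., and Qiu, P. (2011), "Intensity based image registration by nonparametric local smoothing," *IEEE Transactions on Pattern Analysis and Machine Intelligence*, **33**, 2081–2092.

Zitova, B., and Flusser, J. (2003), "Image registration methods: a survey," *Image and Vision Computing*, **21**, 977–1000.
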